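# Finding Sparse Vectors and Dense Subgraphs in Low-rank Spans in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank algorithms for the Densest-$k$-Subgraph (DkS) problem search the span of $d$ eigenvectors for a vector that is concentrated on few vertices. The search takes time exponential in $d$. We study what can be achieved in time polynomial in $d$.

The standard analytic form of this search is the $2\to q$ norm of a matrix with $d$ columns. We give a deterministic polynomial-time algorithm that approximates the $2\to4$ norm of any such matrix within $d^{1/16+\epsilon}$. The best previous ratio was $d^{1/8}$. For every fixed real $q\ge4$ our ratio is below $d^{1/8}$, whereas the previous exponents tend to $1/4$ as $q$ grows. The algorithm checks a list of candidate vectors read off from long products of matrices.

As a consequence, DkS has an $O(d^{1/4+\epsilon})$-approximation whenever the optimal density is a constant fraction of the maximum degree and at most $d$ eigenvalues exceed half of that density. We obtain the same ratio for the best separable state of a separable measurement of local dimension $d$.

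## 1 Introduction

Given an $n\times d$ matrix $V$, we want a vector in its column span whose mass sits on few coordinates. This task is the core of the low-rank approach to DkS. Papailiopoulos, Mitliagkas, Dimakis and Caramanis [PMDC] build $V$ from the top $d$ eigenvectors of the adjacency matrix and list every set that can occur as the top $k$ coordinates of a vector $Vc$. Their guarantee improves as $d$ grows, but the list takes time $O(n^{d+1})$ to produce. A graph with many communities has many large eigenvalues, so one would like to know what survives when $d$ is large.

Concentration is usually measured by the *hypercontractive norm*
$$\|V\|_{2\to q}=\max_{\|c\|_2=1}\|Vc\|_q,\qquad q>2 .$$
Barak *et al.* [BBH+12] showed that this quantity governs small-set expansion and is closely tied to detecting entanglement. They also showed that, under the Exponential Time Hypothesis, the $2\to4$ norm has no polynomial-time constant-factor approximation. A spectral algorithm achieves ratio $d^{1/4}$. Hopkins and Tiegel [HT26] recently obtained the first polynomial improvement for general matrices, with ratio $d^{1/4-1/(2q)}$ for even $q$.

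**Our Contributions.** For every even $q\ge4$ we halve this exponent. For every $\epsilon>0$, our algorithm runs in polynomial time and returns a unit vector $c$ with
$$\|V\|_{2\to q}\ \le\ d^{\frac18-\frac1{4q}+\epsilon}\,\|Vc\|_q. \tag{1}$$
No assumption is made on $V$, and the ratio does not depend on $n$. The algorithm is deterministic, so (1) also certifies an upper bound on the norm. The exponents of $d$ compare as follows, omitting $\epsilon$.

| | $q=4$ | $q=6$ | $q=8$ | $q\to\infty$ |
|---|---|---|---|---|
| Spectral algorithm | 1/4 | 1/4 | 1/4 | 1/4 |
| [HT26] | 1/8 | 1/6 | 3/16 | 1/4 |
| This work | 1/16 | 1/12 | 3/32 | 1/8 |

For real $q\ge4$ that is not an even integer, the exponent in (1) increases by at most $1/(16q)$.

The proof has two parts. First, any tensor that correlates with a tensor power of the optimal vector can be rounded to a good solution, and higher order costs only running time. Second, a long product of matrices built from $V$ gives a tensor whose correlation is large whenever all the obvious candidates are poor.

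**Guarantees for dense subgraphs.** Let $\delta_{OPT}$ be the largest average degree of a $k$-vertex subgraph, $\Delta$ the maximum degree, and $\lambda_1\ge\dots\ge\lambda_n$ the adjacency eigenvalues. Suppose that $g=\delta_{OPT}-\max\{\lambda_{d+1},0\}$ is positive. In time $n^{O(1/\epsilon)}$, for any $d$, we find $k$ vertices with average degree
$$\Omega\!\left(\frac{g}{d^{1/4+\epsilon}}\cdot\Big(\frac g\Delta\Big)^3\right). \tag{2}$$
Negative eigenvalues play no role. The factor $d^{1/4+\epsilon}$ can be paid in the size of the subgraph instead of its density.

**Limitations.** We prove no matching lower bound, and the exponent $1/16$ may not be optimal. The bound (2) is useful when the dense subgraph holds a sizeable share of the maximum degree. It does not improve the worst-case ratio $n^{1/4+\epsilon}$ for DkS [BCC+10]. Our running times are polynomials of large degree, and we report no experiments.

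**Related work.**

*Hypercontractive norms:* Besides [HT26], the closest result is due to Barak, Kelner and Steurer [BKS14]. For a subspace that almost contains the indicator vector of a set, they find a vector whose fourth moment is within $O(d^{1/3})$ of the indicator's. We lose $d^{1/4+\epsilon}$ in the fourth moment and need no such promise. Constant ratios are achievable in subexponential time [BBH+12, JWX26]. Further hardness results appear in [BGG+19].

*Graphs with few large eigenvalues:* Subspace enumeration [ABS10], the spannogram [PMDC] and recent fast algorithms for cut problems [AHRS25] give much finer approximations than (2). All of them take time exponential in the number of large eigenvalues.

*Techniques:* Lemma 1 is an algorithmic form of the classical argument that hypercontractive norms multiply under tensor products [Bec75]. Lemma 2 bounds an operator of the form $\sum_JQ_J\otimes Q_J$, which is familiar from the analysis of random tensors [HSS15]. The passage from a large fourth moment to a non-expanding set is in the spirit of [BBH+12]. Adding the best neighbors of a set, and accumulating small dense sets, are standard steps for DkS [FPK01, BCC+10].

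## 2 Proposed Algorithm

We begin by placing the $2\to q$ norm in a slightly larger family of problems. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and PSD for symmetric positive semidefinite. Real arithmetic, powers and symmetric eigendecompositions are treated as exact polynomial-time operations.

The input is a real number $s\ge1$ and $d\times d$ PSD matrices $P_1,B_1,\dots,P_n,B_n$ with $\operatorname{tr}P_i=1$. For $r\ge1$ and $z\in\mathbb R^d$, let
$$Q_r(z)=\sum_{i=1}^n (z^TP_iz)^r\,B_i .$$
The problem is
$$\mathcal P:\qquad \mathrm{OPT}=\max_{\|z\|=1}\|Q_s(z)\|=\max_{\|z\|=\|y\|=1}\ \sum_{i}(z^TP_iz)^s\,(y^TB_iy). \tag{3}$$

To express the $2\to q$ norm, let $a_i^T$ be the nonzero rows of $V$ and set
$$s=q/2-1,\qquad P_i=a_ia_i^T/\|a_i\|^2,\qquad B_i=\|a_i\|^{2s}a_ia_i^T .$$
By Hölder's inequality,
$$y^TQ_s(z)y=\sum_i|a_i^Tz|^{q-2}(a_i^Ty)^2\le\max\{\|Vz\|_q^q,\|Vy\|_q^q\}, \tag{4}$$
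with equality if $y=z$. Hence $\mathrm{OPT}=\|V\|_{2\to q}^q$.

The algorithm takes an integer accuracy parameter $L\ge1$ and has three steps.

**Step 1:** *Build the chain tensors.*

Let $r\in\{\lfloor s\rfloor,\lceil s\rceil\}$. For $J=(j_1,\dots,j_{2r})\in[d]^{2r}$ define the symmetric matrix
$$Q_J=\sum_i [P_i]_{j_1j_2}\cdots[P_i]_{j_{2r-1}j_{2r}}\,B_i .$$
These are the coefficients of $Q_r$, in the sense that $Q_r(z)=\sum_Jz_{j_1}\cdots z_{j_{2r}}Q_J$. For $a,b\in[d]$, the *chain tensor* $Y^{r,a,b}$ has order $2rL$ and entries
$$Y^{r,a,b}_{J_1,\dots,J_L}=[Q_{J_1}Q_{J_2}\cdots Q_{J_L}]_{ab}.$$
Viewed as a multilinear form, it satisfies
$$Y^{r,a,b}(z,\dots,z)=[Q_r(z)^L]_{ab}. \tag{5}$$

**Step 2:** *Read off polynomially many candidate vectors.*

Let $\mathcal U$ consist of the standard basis vectors $e_1,\dots,e_d$ and an orthonormal eigenbasis of the range of each $P_i$. For the norm problem, these are the standard basis vectors and the normalized rows. A *fiber* of an order-$m$ tensor $Y$ is a vector
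$$Y(u_1,\dots,u_{t-1},\,\cdot\,,u_{t+1},\dots,u_m)\in\mathbb R^d,\qquad t\in[m],\ u_j\in\mathcal U .$$
The candidate set $\mathcal S_L$ consists of $\mathcal U$ and all nonzero fibers of the chain tensors, scaled to unit length. Since $|\mathcal U|\le(n+1)d$, it can be built in time $(2nd)^{O(sL)}$.

**Step 3:** *Evaluate every candidate.*

We keep a candidate attaining
$$H=\max_{z\in\mathcal S_L}\|Q_s(z)\| .$$

> **Algorithm 1** Searching the span through chain tensors
> 1. **Input:** $s$, $L$, $(P_i,B_i)_{i\le n}$
> 2. Build $Y^{r,a,b}$ for $r\in\{\lfloor s\rfloor,\lceil s\rceil\}$ and $a,b\in[d]$
> 3. $\mathcal S_L\leftarrow\mathcal U\cup\{\text{normalized nonzero fibers of these tensors}\}$
> 4. $z\leftarrow\arg\max_{z\in\mathcal S_L}\|Q_s(z)\|$
> 5. $y\leftarrow$ a top unit eigenvector of $Q_s(z)$
> 6. **Output:** $z$, $y$

## 3 Approximation Guarantees

We state the guarantees here and prove them in the Appendix. The main one concerns problem $\mathcal P$.

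**Theorem 1.** *Let $\varphi=s-\lfloor s\rfloor$. Algorithm 1 runs in time $(2nd)^{O(sL)}$, and the value $H$ of its output satisfies*
$$H\ \le\ \mathrm{OPT}\ \le\ d^{\frac14\left(s+\varphi(1-\varphi)+\frac1L\right)}\,H .$$

It has the following two special cases.

**Theorem 2.** *Let $L\ge1$ be an integer.*

*(a) Let $q\ge4$ be real, and let $\varphi$ be the fractional part of $q/2$. For any $V\in\mathbb R^{n\times d}$, one can find in time $(2nd)^{O(qL)}$ a unit vector $c$ with*
$$\|V\|_{2\to q}\ \le\ d^{\frac18-\frac{1-\varphi(1-\varphi)-1/L}{4q}}\ \|Vc\|_q .$$

*(b) Let $M=\sum_{i\le n} C_i\otimes D_i$, where $C_i,D_i$ are given complex $d\times d$ positive semidefinite matrices. The maximum of $(z\otimes y)^*M(z\otimes y)$ over unit vectors $z,y\in\mathbb C^d$ can be approximated within $(2d)^{\frac14+\frac1{4L}}$ in time $(2nd)^{O(L)}$.*

For $L\ge2$, the exponent in (a) is below $1/8$ for every $q\ge4$. Applying the case $q=4$ to a low-rank approximation of a graph gives the next result.

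**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be a graph on $n$ vertices with maximum degree $\Delta$, and let $2\le k\le n$ and $1\le d<n$. Suppose that $g=\delta_{OPT}-\max\{\lambda_{d+1},0\}>0$, and put $\Lambda=d^{\frac14+\frac1{4L}}$. In time $n^{O(L)}$ one can find*

*(a) a subgraph on exactly $k$ vertices with average degree at least $c_0\,g^4/(\Delta^3\Lambda)$;*

*(b) a nonempty subgraph on at most $2\Lambda k$ vertices with minimum degree at least $c_0\,g^4/\Delta^3$.*

In particular, if $\lambda_{d+1}\le\delta_{OPT}/2$, the approximation ratio for DkS is $O\big((\Delta/\delta_{OPT})^3\,d^{1/4+\epsilon}\big)$.

## 4 Finding the Candidate Vectors

This section explains why $\mathcal S_L$ contains a good vector, working up from tensors of small order. We take $q=4$. Let $x$ be an optimal unit vector, and let $R=\mathrm{OPT}/H$ be the loss in the fourth moment. The loss in the norm is at most $R^{1/4}$.

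**Order-1 case.** Consider the matrix
$$N=\sum_i(a_i^Tx)^2\,a_ia_i^T ,$$
which the algorithm does not know. Optimality of $x$ gives $N\succeq\mathrm{OPT}\cdot xx^T$. On the other hand, every candidate $z$ has $z^TNz=x^TQ_1(z)x\le H$. Therefore $(z^Tx)^2\le1/R$. If the algorithm does badly, no candidate correlates well with $x$.

Although $N$ is unknown, it is a nonnegative combination of the known matrices $a_ia_i^T$. This lets us apply the same argument to a tensor, one index at a time. If all fibers of an order-$m$ tensor $Y$ have been tried, Lemma 1 gives
$$Y(x,\dots,x)^2\le R^{-m}\,\|Y\|_F^2. \tag{6}$$
We therefore look for computable tensors that are provably large at $x$ and have small Frobenius norm.

**Order-2 case.** The identity matrix has $Y(x,x)=1$ and $\|Y\|_F^2=d$, and its fibers are the vectors of $\mathcal U$. Then (6) gives $R\le d^{1/2}$, which is the ratio $d^{1/8}$ of [HT26].

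**Order-4 case.** The tensor $Y=\sum_ia_i^{\otimes4}$ takes the value $\mathrm{OPT}$ at $x$. Its norm is controlled by $H$, because the normalized rows and the basis vectors have been tried:
$$\|Y\|_F^2=\sum_{i,j}(a_i^Ta_j)^4\le H\sum_i\|a_i\|^4\le d^2H^2 .$$
If we also tried its fibers, (6) would give $R^6\le d^2$. The loss $R$ is now used twice, once in the rounding and once in the quality of the tensor.

**General case.** In a chain, each copy of this order-4 tensor spends two indices on its neighbors and leaves two free. Adding one link multiplies the squared value at $x$ by $\mathrm{OPT}^2$. By Lemma 2, it multiplies our bound on the squared norm by only $dH^2$. Its two free indices contribute $R^{-2}$ in (6). Over a long chain these factors force
$$\mathrm{OPT}^2\le R^{-2}\,d^{1+1/L}H^2,\qquad\text{that is,}\qquad R^4\le d^{1+1/L}.$$

## 5 From Candidate Vectors to Dense Subgraphs

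A vector with a large fourth moment need not resemble the indicator of a set. It could consist of a few spikes on a flat background. When the vector lies in a top eigenspace of a graph, both shapes lead to a dense subgraph near its largest entries.

For a vertex set $F$, let $F^{+t}$ be $F$ together with the $t$ outside vertices that have the most neighbors in $F$. If there are fewer than $t$ outside vertices, we add all of them. The *$\theta$-core* of a vertex set is what remains after repeatedly deleting a vertex with fewer than $\theta$ neighbors in the current set.

> **Algorithm 2** A dense set from the top eigenspace
> 1. **Input:** adjacency matrix $A$, $L$, a size $t$, and thresholds $\theta$ and $0<\nu\le\mu$
> 2. $V\leftarrow[\sqrt{\lambda_i}\,v_i]$ and $D\leftarrow\operatorname{diag}(\lambda_i)$, over the eigenpairs with $\lambda_i>\mu$ (output $\emptyset$ if there are none)
> 3. $c\leftarrow$ the vector of Theorem 2(a) for $V$ and $q=4$
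> 4. **while** $\|\nu VD^{-1}c\|_4>2\|Vc\|_4$ **do** $c\leftarrow\nu D^{-1}c$
> 5. $F\leftarrow$ the $t$ coordinates of $Vc$ of largest magnitude (all of them, if there are fewer)
> 6. **Output:** the $\theta$-core of $F^{+t}$

The loop in line 4 ensures that $Vc=Ah$ for a vector $h$ with a controlled fourth moment. To obtain exactly $k$ vertices, we remove the output from the graph and repeat. Removing vertices cannot increase the number of eigenvalues above $\mu$.

## 6 Appendix

In Sections 6.1–6.3, $(x,y)$ is an optimal pair of unit vectors for (3), and $\beta=\mathrm{OPT}$. We may assume $\beta>0$.

### 6.1 Rounding a tensor through its fibers

**Lemma 1.** *Let $Y$ be a tensor of order $m$ over $\mathbb R^d$ whose fibers are all scalar multiples of vectors in $\mathcal S_L$. Then*
$$Y(x,\dots,x)^2\le(H/\beta)^{m/s}\,\|Y\|_F^2 .$$

*Proof.* Let $w_i=y^TB_iy\ge0$. With the convention $0^0=1$, define the PSD matrix
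$$N=\sum_iw_i\,(x^TP_ix)^{s-1}P_i .$$
We use three properties of $N$.

First, $x$ maximizes the differentiable function $z\mapsto\sum_iw_i(z^TP_iz)^s$ on the unit sphere, and the gradient at $x$ is $2sNx$. So $x$ is an eigenvector of $N$, with eigenvalue $x^TNx=\beta$. Since $N$ is PSD,
$$N\succeq\beta\,xx^T. \tag{7}$$

Second, for $z\in\mathcal S_L$, Hölder's inequality gives
$$z^TNz\le\Big(\sum_iw_i(x^TP_ix)^s\Big)^{1-1/s}\Big(\sum_iw_i(z^TP_iz)^s\Big)^{1/s}\le\beta^{1-1/s}H^{1/s}=:\eta .$$
Hence $z^TNz\le\eta\|z\|^2$ for every fiber $z$ of $Y$.

Third, expanding each $P_i$ in its eigenbasis gives $N=\sum_{u\in\mathcal U}\omega_u\,uu^T$ with all $\omega_u\ge0$.

View $Y$ as a vector in $(\mathbb R^d)^{\otimes m}$. For $0\le t\le m$ let
$$E_t=\big\langle Y,\ (N^{\otimes t}\otimes I^{\otimes(m-t)})\,Y\big\rangle .$$
For $t\ge1$, expand the first $t-1$ factors $N$ over $\mathcal U$, and the last $m-t$ factors $I$ over the standard basis. This gives
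$$E_t=\sum_{u_1,\dots,u_{t-1}}\ \sum_{b_{t+1},\dots,b_m}\omega_{u_1}\cdots\omega_{u_{t-1}}\;z^TNz,\qquad z=Y(u_1,\dots,u_{t-1},\cdot,e_{b_{t+1}},\dots,e_{b_m}).$$
Each $z$ here is a fiber. The same sum with $\|z\|^2$ in place of $z^TNz$ equals $E_{t-1}$. Thus $E_t\le\eta E_{t-1}$, and so $E_m\le\eta^m\|Y\|_F^2$.

By (7), $N^{\otimes m}\succeq\beta^m(xx^T)^{\otimes m}$, so $E_m\ge\beta^m\,Y(x,\dots,x)^2$. Since $\eta/\beta=(H/\beta)^{1/s}$, the lemma follows. □

### 6.2 The norm of the chain tensors

Write $(s-r)_+=\max\{s-r,0\}$.

**Lemma 2.** *For $r\in\{\lfloor s\rfloor,\lceil s\rceil\}$,*
$$\sum_{a,b}\|Y^{r,a,b}\|_F^2\le d\,\big(d^{\,s+(s-r)_+}H^2\big)^L .$$

*Proof.* We use only that $Q_s(u)\preceq H I$ for $u\in\mathcal U$.

Since $\operatorname{tr}P_i=1$, Jensen's inequality gives $\frac1d\sum_b[P_i]_{bb}^s\ge d^{-s}$. Hence
$$\sum_iB_i\ \preceq\ d^{s}\cdot\frac1d\sum_bQ_s(e_b)\ \preceq\ d^sH\,I. \tag{8}$$

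Next we claim that, for $u\in\mathcal U$,
$$Q_r(u)\preceq d^{(s-r)_+}H\,I. \tag{9}$$
If $r\ge s$, this holds because $u^TP_iu\le1$. If $r<s$, then for any unit vector $v$, Hölder's inequality and (8) give
$$v^TQ_r(u)v\le\big(v^TQ_s(u)v\big)^{r/s}\Big(\sum_iv^TB_iv\Big)^{1-r/s}\le d^{s-r}H .$$

Fix $i$, and write $P_i=\sum_up_u\,uu^T$ with $p$ a probability distribution on $\mathcal U$. By Jensen's inequality, $(\operatorname{tr}P_iP_j)^r\le\sum_up_u(u^TP_ju)^r$. Together with (9), this yields
$$C_i:=\sum_j(\operatorname{tr}P_iP_j)^r\,B_j\ \preceq\ \sum_up_uQ_r(u)\ \preceq\ d^{(s-r)_+}H\,I. \tag{10}$$

Now consider the linear map on $d\times d$ matrices
$$\mathcal T(M)=\sum_{J\in[d]^{2r}}Q_JMQ_J=\sum_{i,j}(\operatorname{tr}P_iP_j)^r\,B_iMB_j=\sum_iB_iMC_i .$$
Each $Q_J$ is symmetric, so $\mathcal T$ is self-adjoint for the Frobenius inner product. Its quadratic form is
$$\langle M,\mathcal T(M)\rangle=\sum_i\operatorname{tr}\big(M^TB_iM\,C_i\big).$$
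Both $M^TB_iM$ and $C_i$ are PSD. By (10) and then (8),
$$0\le\langle M,\mathcal T(M)\rangle\le d^{(s-r)_+}H\,\operatorname{tr}\Big(M^T\sum_iB_i\,M\Big)\le d^{\,s+(s-r)_+}H^2\,\|M\|_F^2 .$$
Therefore $\|\mathcal T\|\le d^{\,s+(s-r)_+}H^2$. Finally,
$$\sum_{a,b}\|Y^{r,a,b}\|_F^2=\sum_{J_1,\dots,J_L}\|Q_{J_1}\cdots Q_{J_L}\|_F^2=\langle I,\mathcal T^L(I)\rangle\le d\,\|\mathcal T\|^L .\qquad\square$$

### 6.3 Approximation Guarantees

*Proof of Theorem 1.* The running time was bounded in Section 2, and $H\le\beta$ is immediate.

Let $r\in\{\lfloor s\rfloor,\lceil s\rceil\}$. By (5), Lemma 1 with $m=2rL$, and Lemma 2,
$$\|Q_r(x)\|^{2L}\le\|Q_r(x)^L\|_F^2=\sum_{a,b}Y^{r,a,b}(x,\dots,x)^2\le(H/\beta)^{2rL/s}\,d\,\big(d^{\,s+(s-r)_+}H^2\big)^L .$$
Taking roots,
$$\|Q_r(x)\|\le(H/\beta)^{r/s}\;d^{\frac12\left(s+(s-r)_++\frac1L\right)}\,H. \tag{11}$$

We have $s=(1-\varphi)\lfloor s\rfloor+\varphi\lceil s\rceil$. Hölder's inequality gives
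$$\beta=y^TQ_s(x)y\le\|Q_{\lfloor s\rfloor}(x)\|^{1-\varphi}\,\|Q_{\lceil s\rceil}(x)\|^{\varphi}.$$
The quantity $(s-r)_+$ equals $\varphi$ for $r=\lfloor s\rfloor$ and $0$ for $r=\lceil s\rceil$. Substituting (11),
$$\beta\le(H/\beta)\;d^{\frac12\left(s+\varphi(1-\varphi)+\frac1L\right)}\,H .$$
Rearranging and taking a square root proves the theorem. □

*Proof of Theorem 2.* For (a), run Algorithm 1 on the instance described in Section 2, and let $c$ be the better of its two output vectors. By (4), $\|Vc\|_q^q\ge H$. Substitute $s=q/2-1$ in Theorem 1 and take $q$-th roots.

For (b), a positive semidefinite Hermitian form on $\mathbb C^d$ is a PSD quadratic form on $\mathbb R^{2d}$. Discard the zero terms, and rescale each remaining pair so that its first matrix has trace one. The objective $\sum_i(z^*C_iz)(y^*D_iy)$ is then an instance of $\mathcal P$ with $s=1$ in dimension $2d$. □

### 6.4 Finding Dense Subgraphs

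For a vector $f$, let $f_F$ be its restriction to $F$. We first record what an empty core implies.

**Lemma 3.** *Let $A$ be the adjacency matrix of a graph with degrees at most $\Delta$. Let $|F|\le t$ and $0<\theta\le\Delta$. If the $\theta$-core of $F^{+t}$ is empty, then for every vector $h$ and every $p\ge2$,*
$$\|(Ah)_F\|_p\le3\,(\theta\Delta^{p-1})^{1/p}\,\|h\|_p .$$

*Proof.* Order $F^{+t}$ by time of deletion. Each vertex has fewer than $\theta$ later neighbors, so $F^{+t}$ spans at most $2t\theta$ edges. A vertex outside $F^{+t}$ has no more neighbors in $F$ than any of the $t$ added vertices. It therefore has at most $2\theta$ neighbors in $F$.

Split the rows of $A$ indexed by $F$ as $A_1+A_2$, where $A_1$ keeps the entries $(u,v)$ with $v\in F^{+t}$ later than $u$. The row sums of $A_1$ are at most $\theta$. The column sums of $A_2$ are at most $\theta$ inside $F^{+t}$ and at most $2\theta$ outside it. All row and column sums are at most $\Delta$.

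By Hölder's inequality, a nonnegative matrix $M$ with row sums at most $\alpha$ and column sums at most $\alpha'$ satisfies $\|Mh\|_p^p\le\alpha^{p-1}\alpha'\|h\|_p^p$. Hence
$$\|(Ah)_F\|_p\le\big[(\theta^{p-1}\Delta)^{1/p}+(2\theta\Delta^{p-1})^{1/p}\big]\|h\|_p .$$
The claim follows from $\theta\le\Delta$ and $p\ge2$. □

**Lemma 4.** *Let $0<\nu\le\mu$ and $\Lambda=d^{\frac14+\frac1{4L}}$. Let $A$ be the adjacency matrix of a graph with degrees at most $\Delta$ and with at most $d$ eigenvalues above $\mu$. Suppose that some set $S$ with $|S|\le k$ has $1_S^TA1_S\ge(\mu+\nu)k$. Let $t$ be an integer with $1\le t\le\Lambda k$, and let*
$$\theta=\frac{t}{\Lambda k}\cdot\frac{\nu^4}{2600\,\Delta^3}. \tag{12}$$
*Then Algorithm 2 returns a nonempty set of at most $2t$ vertices with minimum degree at least $\theta$.*

*Proof.* Only nonemptiness needs proof. The hypothesis on $S$ implies $\nu\le\Delta$, and so $\theta\le\Delta$.

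Let $\xi=1_S/\sqrt k$. Since $A\preceq VV^T+\mu I$ and $\|\xi\|\le1$, we have $\|V^T\xi\|^2\ge\nu$. By Hölder's inequality,
$$\sqrt\nu\le\|V^T\xi\|\le\|\xi\|_{4/3}\|V\|_{2\to4}\le k^{1/4}\|V\|_{2\to4}.$$
By Theorem 2(a), the vector $f=Vc$ of line 3 satisfies
$$\|f\|_4^4\ge\frac{\nu^2}{\Lambda k}. \tag{13}$$

Each pass through line 4 keeps $\|c\|\le1$, because all entries on the diagonal of $D$ exceed $\nu$. Each pass also at least doubles $\|Vc\|_4$, which starts within a factor $\Lambda^{1/4}$ of its maximum. So the loop makes at most $\log_2\Lambda$ passes, and (13) still holds afterwards.

For the final $c$, let $f=Vc$ and $h=VD^{-1}c$. Then
$$f=Ah,\qquad\|h\|_4\le\frac2\nu\|f\|_4,\qquad\|h\|^2\le\frac1\nu,\qquad\|f\|^2\le\Delta .$$

Suppose that the core is empty. Lemma 3 with $p=4$ gives
$$\|f_F\|_4^4\le81\,\theta\Delta^3\cdot\frac{16}{\nu^4}\|f\|_4^4\le\frac12\|f\|_4^4 .$$
So at least half of $\|f\|_4^4$ comes from coordinates outside $F$. By the choice of $F$ and Lemma 3 with $p=2$, every such coordinate $v$ has
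$$f_v^2\le\frac{\|f_F\|^2}t\le\frac{9\theta\Delta}{\nu t}.$$
Consequently,
$$\|f\|_4^4\le2\cdot\frac{9\theta\Delta}{\nu t}\cdot\|f\|^2\le\frac{18}{2600}\cdot\frac\nu\Delta\cdot\frac{\nu^2}{\Lambda k},$$
which contradicts (13). □

*Proof of Theorem 3.* There are at most $k^2$ possible values of $\delta_{OPT}$. We try each of them and keep the best result, so we may assume that $g$ is known. Let $S$ be an optimal set of $k$ vertices, and put
$$\nu=g/4,\qquad\mu=\max\{\lambda_{d+1},0\}+g/4 .$$
Then $\mu+\nu=\delta_{OPT}-g/2$.

Part (b) is Lemma 4 with $t=\lfloor\Lambda k\rfloor\ge\Lambda k/2$.

For part (a), take $t=k$ and define $\theta$ by (12). Start with $U=\emptyset$. While $|U|<k$, record the set $U^{+k}$, run Algorithm 2 on $G-U$, and add its output to $U$. Stop if that output is empty. Record the final $U$ as well. There are at most $k$ rounds, and every recorded set has at most $3k$ vertices.

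We claim that some recorded set spans at least $\theta k/2$ edges. There are two cases.

- Suppose that at the start of some round, more than $gk/4$ edges inside $S$ have an endpoint in $U$. Each of them lies inside $U$ or joins $U$ to $S\setminus U$. The vertices added in $U^{+k}$ have at least as many edges to $U$ as $S\setminus U$ does. So $U^{+k}$ spans at least $gk/4\ge\theta k/2$ edges.

- Otherwise, in every round $1_{S\setminus U}^TA\,1_{S\setminus U}\ge(\delta_{OPT}-g/2)k$. By Cauchy interlacing, $G-U$ has at most $d$ eigenvalues above $\mu$. So Lemma 4 applies in every round. The final $U$ has at least $k$ vertices and minimum degree at least $\theta$, and hence at least $\theta k/2$ edges.

Take the recorded set with the most edges. If it has fewer than $k$ vertices, add arbitrary ones. If it has more, delete vertices of minimum degree until $k$ remain. A deletion from $j$ vertices keeps at least a fraction $1-2/j$ of the edges, so in total we keep at least a fraction
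$$\frac{k(k-1)}{3k(3k-1)}\ge\frac1{15}.$$
The resulting $k$ vertices have average degree at least $\theta/15=\Omega\big(g^4/(\Delta^3\Lambda)\big)$. □
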